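# A short proof of the recovery bound for $\ell_{2,q}$ regularized group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yan and Wu proved global and local recovery bounds for $\ell_{2,q}$ regularized least squares under the group restricted isometry property (GRIP). We give a short, self-contained proof of their theorem. Firstly, a direct tail estimate replaces both the extremal lemma of Sun on which their proof rests and the three-case analysis that follows it. Secondly, by keeping the residual, we obtain two of their three bounds from one inequality. Thirdly, a second derivative in one variable gives the lower bound needed for the last. The argument requires only $q(1+\delta)^2<4(1-\delta)$, where $\delta$ is the GRIP constant of order $2t$. This is strictly weaker than the original hypothesis.

**Keywords:** Group sparsity; Recovery bound; Lower bound; Restricted isometry property

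## 1. Introduction

Let the coordinates of a signal $x^o\in\mathbf R^N$ be divided into groups $\mathcal G_1,\dots,\mathcal G_n$, of which only a few are significant. We observe

$$d=Ax^o+\xi, \tag{1}$$

where $A\in\mathbf R^{M\times N}$ is a nonzero matrix and $\xi$ is noise. A standard nonconvex way to estimate $x^o$ is to minimize

$$F(x):=\|Ax-d\|^2+\alpha\|x\|_{2,q}^q,\qquad \|x\|_{2,q}^q:=\sum_{i=1}^n\|x_{\mathcal G_i}\|^q, \tag{2}$$

with $\alpha>0$ and $0<q<1$.

Hu, Li, Meng, Qin and Yang [1] estimated the error of this model for noiseless data under a group restricted eigenvalue condition. Feng, Yan and Wu [2, Theorem 4.3] treated noisy data and compressible signals under GRIP, allowing every GRIP constant below 1 when $q$ is small enough. That theorem, the main recovery result of [2], is our subject.

The proof in [2] imports a lemma of Sun [3, Lemma 2.3], which is itself derived from two extremal lemmas and a case analysis. The lemma applies only to sequences with a large tail. For this reason [2] also needs a continuity argument and three separate error estimates.

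The proof below uses no result from the sparse recovery literature. It simplifies the argument in three places.

- One tail estimate covers all values of $q$ and of the GRIP constant. It follows from the Cauchy–Schwarz and arithmetic–geometric mean (AM–GM) inequalities; see Lemma 4.1.
- The bounds (22) and (23) of [2] come from a single inequality. In particular, (23) needs neither local minimality nor a rank condition; see Theorem 4.3.
- The lower bound for nonzero groups is obtained without computing a Hessian; see Theorem 3.1.

Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 proves the recovery theorem. Section 5 concludes.

## 2. Notations and preliminaries

The groups $\mathcal G_1,\dots,\mathcal G_n$ partition $\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For a set $S$ of coordinates, $x_S$ is the corresponding subvector and $A_S$ the corresponding column submatrix. For a set $T\subseteq\{1,\dots,n\}$ of group indices, $x_{[T]}\in\mathbf R^N$ agrees with $x$ on the groups in $T$ and vanishes elsewhere.

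A vector is *$t$ group sparse* if it has at most $t$ nonzero groups. Let $\sigma_{t,q}(x)$ be the minimum of $\|x-y\|_{2,q}^q$ over all such vectors $y$. It equals $\|x_{[T^c]}\|_{2,q}^q$ when $T$ indexes $t$ groups of $x$ of largest norm. Let $\varrho(A)>0$ be the least eigenvalue among the matrices $A_S^TA_S$ for which $A_S$ has linearly independent columns.

Since $(a+b)^q\le a^q+b^q$ for $a,b\ge0$, the function $\|\cdot\|_{2,q}^q$ satisfies the triangle inequality. Hölder's inequality gives

$$\|u\|_{2,q}^q\le t^{1-\frac q2}\|u\|^q\qquad\text{if $u$ is $t$ group sparse.} \tag{3}$$

**Definition 2.1.** (GRIP, [4]) The matrix $A$ satisfies GRIP of order $2t$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2$$

for every $2t$ group sparse vector $u$.

Throughout, $t$ is a positive integer with $2t\le n$. The following consequence of GRIP is standard; see [5] and [3, (2.19)].

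**Lemma 2.2.** *Let $A$ satisfy GRIP of order $2t$ with constant $\delta$. If finitely many $t$ group sparse vectors $u_k$ are supported on pairwise disjoint sets of groups, then*

$$\Big\|A\sum_k u_k\Big\|^2\le\sum_k\|u_k\|^2+\delta\Big(\sum_k\|u_k\|\Big)^2. \tag{4}$$

**Proof.** For two such vectors $u,v$ of norm one,

$$4\langle Au,Av\rangle=\|A(u+v)\|^2-\|A(u-v)\|^2\le2(1+\delta)-2(1-\delta)=4\delta.$$

Hence $\langle Au_j,Au_k\rangle\le\delta\|u_j\|\|u_k\|$ for $j\ne k$. Also $\|Au_k\|^2\le(1+\delta)\|u_k\|^2$. Summing over all $j$ and $k$ gives (4). □

## 3. Lower bound theory

The next result is due to Chen, Xu and Ye [6] for groups of size one, and to Feng, Yan and Wu [2, Theorem 3.1] in general. We vary $x$ in the same direction as [2], but restrict $F$ to that line before differentiating.

**Theorem 3.1.** *Put $\kappa:=q(1-q)/(2\|A\|^2)$. Every nonzero group of a local minimizer $x$ of $F$ satisfies*

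$$\|x_{\mathcal G_i}\|\ge(\kappa\alpha)^{\frac1{2-q}}.$$

**Proof.** Let $u=x_{[\{i\}]}\neq0$. For $|s|<1$,

$$F(x+su)=\|Ax-d+sAu\|^2+\alpha(1+s)^q\|u\|^q+\text{const}.$$

The second derivative at $s=0$ is nonnegative, so $\alpha q(1-q)\|u\|^q\le2\|Au\|^2\le2\|A\|^2\|u\|^2$. □

## 4. The recovery bound

The closest earlier arguments concern constrained $\ell_q$ minimization with groups of size one. Like ours, most of them follow Candès [5] in cutting the error into blocks of decreasing magnitude. Foucart and Lai [7] covered all $q$ for $\delta<2/(3+\sqrt2)\approx0.4531$, and Sun [3] covered every $\delta<1$ for small $q$.

Mo and Li [8] and Lai and Liu [9] combined (4) with the observation that mass in the first tail block is unavailable to the later blocks. We use this scheme too. Its developments for $q<1$ rely on reverse norm inequalities, which reach $\delta\le1/2$ [9,10], or on shifting inequalities, which treat $\delta$ near 1 [11,12]. The sharp thresholds [13,14] are obtained by representing the tail as a convex combination of sparse vectors. The new step here is the estimate (8)–(10) below, which needs none of these tools.

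Define

$$\theta:=\frac{q(1+\delta)^2}{4(1-\delta)},\qquad \rho:=\theta^{q/2}. \tag{5}$$

For $\theta<1$, the following lemma is a robust null space property in the sense of [15, Chapter 4].

**Lemma 4.1.** *Let $A$ satisfy GRIP of order $2t$ with constant $\delta$. For every $h\in\mathbf R^N$ and every set $T$ of $t$ group indices,*

$$\|h_{[T]}\|_{2,q}^q\le\rho\,\|h_{[T^c]}\|_{2,q}^q+(1-\delta)^{-\frac q2}\,t^{1-\frac q2}\|Ah\|^q. \tag{6}$$

**Proof.** Put $z_i=\|h_{\mathcal G_i}\|$. List $T^c$ in nonincreasing order of $z_i$, and cut the list into consecutive blocks $T_1,T_2,\dots$ of size $t$. The last nonempty block may be shorter, but $T_1$ is full because $2t\le n$. Let $v=\sum_{k\ge2}h_{[T_k]}$. We claim that

$$\|Av\|^2\le(1-\delta)\,\theta\,t^{1-\frac2q}\|h_{[T^c]}\|_{2,q}^2. \tag{7}$$

This is trivial if $h_{[T^c]}=0$. Otherwise, by homogeneity, it suffices to prove it when $\sum_{i\notin T}z_i^q=t$. Set

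$$\mu_k=\max_{i\in T_k}z_i,\qquad a_k=\frac1t\sum_{i\in T_k}z_i,\qquad \mu=\mu_2,\qquad a=\sum_{k\ge2}a_k,$$

with $\mu_k=a_k=0$ for empty blocks.

The block $T_1$ contributes at least $t\mu^q$ to $\sum_{i\notin T}z_i^q$. Hence $\mu\le1$, and the later blocks contribute at most $t(1-\mu^q)$. On those blocks $z_i\le\mu^{1-q}z_i^q$, so

$$a\le\mu^{1-q}-\mu\le q(1-\mu), \tag{8}$$

where the second step is the AM–GM inequality $\mu^{1-q}\le(1-q)\mu+q$.

The ordering gives $\mu_{k+1}\le a_k$, and therefore $\sum_{k\ge2}\mu_k\le\mu+a\le1$. From $\|h_{[T_k]}\|^2\le t\mu_ka_k$ and the Cauchy–Schwarz inequality,

$$\sum_{k\ge2}\|h_{[T_k]}\|^2\le t\mu a,\qquad \Big(\sum_{k\ge2}\|h_{[T_k]}\|\Big)^2\le t\Big(\sum_{k\ge2}\mu_k\Big)\Big(\sum_{k\ge2}a_k\Big)\le ta. \tag{9}$$

Now (4), (9), (8) and AM–GM give

$$\|Av\|^2\le ta(\mu+\delta)\le tq(1-\mu)(\mu+\delta)\le tq\,\frac{(1+\delta)^2}{4}=t(1-\delta)\theta, \tag{10}$$

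which proves (7).

Finally, $h-v=h_{[T\cup T_1]}$ is $2t$ group sparse. By GRIP and (7),

$$\|h_{[T]}\|\le\|h-v\|\le\frac{\|Ah\|+\|Av\|}{\sqrt{1-\delta}}\le\frac{\|Ah\|}{\sqrt{1-\delta}}+\sqrt\theta\,t^{\frac12-\frac1q}\|h_{[T^c]}\|_{2,q}.$$

Taking $q$th powers and applying (3) gives (6). □

We next check that the hypothesis of [2] implies $\theta<1$. With $C_\delta:=\frac{(1+\sqrt2)\delta}{2(1-\delta)}$, that hypothesis is

$$C_\delta<1,\qquad\text{or}\qquad C_\delta>1\ \text{ and }\ b(q,1/C_\delta)<1. \tag{11}$$

Here, for $0<C<1$ and $J_z:=[(1-z)C/\sqrt2,\,1]$,

$$
\begin{aligned}
b(q,C):=\frac1C\inf_{0<z<1}\max\Big\{&\frac{1+zC}{(1+z^qC^q)^{1/q}},\ \ \sup_{y\in J_z}\frac{2y}{(1+2^{-q/2}y^{2+q})^{1/q}},\\
&\sup_{y\in J_z}\frac{3y}{(1+y)^{1/q}},\ \ \sup_{y\ge1}\frac{2y}{(1+y)^{1/q}}\Big\}.
\end{aligned}
$$

**Lemma 4.2.** *Condition (11) implies $\theta<1$.*

**Proof.** We first show that $qC_\delta<1$. This is clear if $C_\delta<1$. Otherwise put $C=1/C_\delta$. The point $y=C$ lies in every $J_z$, so the third entry of the maximum gives $1>b(q,C)\ge3(1+C)^{-1/q}$. Thus $1+C>3^q\ge1+q$, that is, $qC_\delta<1$.

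If $\delta\ge\sqrt2-1$, then $(1+\delta)^2-2(1+\sqrt2)\delta=(\sqrt2-\delta)^2-1\le0$, so $\theta\le qC_\delta<1$. If $\delta<\sqrt2-1$, then $(1+\delta)^2<2<4(1-\delta)$, so $\theta<q<1$. □

We can now prove the recovery theorem.

**Theorem 4.3.** *Let $d=Ax^o+\xi$ and $\varepsilon=\|\xi\|$.*

(i) *(Global recovery bound) Let $A$ satisfy GRIP of order $2t$ with constant $\delta$, and suppose that $\theta<1$. This holds in particular under (11). Then every $x$ with $F(x)\le F(x^o)$ satisfies*

$$
\begin{aligned}
\|x-x^o\|_{2,q}^q\le{}& c_1\frac{\varepsilon^2}{\alpha}+c_2\,\sigma_{t,q}(x^o)+c_3\,t^{1-\frac q2}\varepsilon^q\\
&+\min\Big\{c_4\,t^{1-\frac q2}F(x^o)^{\frac q2},\ c_5\,t\,\alpha^{\frac q{2-q}}\Big\}.
\end{aligned} \tag{12}
$$

*The constants depend only on $q$ and $\delta$:*

$$c_1=\frac{1+\rho}{1-\rho},\qquad c_2=2c_1,\qquad c_3=c_4=\frac{2(1-\delta)^{-q/2}}{1-\rho},\qquad c_5=c_3\Big(\frac{c_3}{c_1}\Big)^{\frac q{2-q}}.$$

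(ii) *(Local recovery bound) Let $x$ be a local minimizer of $F$ and $S=\operatorname{supp}(x)$. If $A_S$ has linearly independent columns and $\operatorname{supp}(x^o)\subseteq S$, then*

$$\|x-x^o\|\le c_1'\varepsilon+c_2'\alpha^{\frac1{2-q}},\qquad c_1'=\frac{\|A\|}{\varrho(A)},\quad c_2'=\frac{q\sqrt n}{2\varrho(A)}\,\kappa^{\frac{q-1}{2-q}}. \tag{13}$$

**Proof.** Write $h=x-x^o$, so that $Ah=(Ax-d)+\xi$.

*(i).* Let $T$ index $t$ groups of $x^o$ of largest norm, and put

$$U=\|h_{[T]}\|_{2,q}^q,\qquad V=\|h_{[T^c]}\|_{2,q}^q,\qquad \sigma=\sigma_{t,q}(x^o),\qquad r=\|Ax-d\|.$$

*Step 1: bound the error in terms of $r$.* The triangle inequality on $T$ and on $T^c$ gives

$$\|x\|_{2,q}^q\ge\big(\|x^o_{[T]}\|_{2,q}^q-U\big)+(V-\sigma)=\|x^o\|_{2,q}^q+V-U-2\sigma.$$

Thus $F(x)\le F(x^o)$ implies

$$V-U\le\frac{\varepsilon^2-r^2}{\alpha}+2\sigma.$$

Since $\|Ah\|\le\varepsilon+r$, Lemma 4.1 gives

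$$U-\rho V\le(1-\delta)^{-\frac q2}t^{1-\frac q2}(\varepsilon^q+r^q).$$

Multiply these two inequalities by $1+\rho$ and by $2$, respectively, and add them. The left side becomes $(1-\rho)(U+V)$. Hence

$$\|h\|_{2,q}^q\le c_1\frac{\varepsilon^2}{\alpha}+c_2\sigma+c_3t^{1-\frac q2}\varepsilon^q+R,\qquad R:=c_3t^{1-\frac q2}r^q-c_1\frac{r^2}{\alpha}. \tag{14}$$

*Step 2: bound $R$.* From $r^2\le F(x)\le F(x^o)$ we get $R\le c_4t^{1-q/2}F(x^o)^{q/2}$. Moreover, if $R>0$, then $r<\sqrt t\,(c_3\alpha/c_1)^{1/(2-q)}$, and so

$$R\le c_3t^{1-\frac q2}r^q\le c_5\,t\,\alpha^{\frac q{2-q}}.$$

The bound $R\le c_5t\alpha^{q/(2-q)}$ is trivial if $R\le0$. This proves (12).

*(ii).* We may assume $h\ne0$, so that $S$ is nonempty. Near $x$, the function $F$ is smooth in the coordinates of $S$. Therefore

$$A_S^T(Ax-d)=-\frac{\alpha q}{2}\,w,\qquad\text{where } w_j=\|x_{\mathcal G_i}\|^{q-2}x_j\ \text{ for } j\in S\cap\mathcal G_i.$$

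By Theorem 3.1,

$$\|w\|^2=\sum_{x_{\mathcal G_i}\ne0}\|x_{\mathcal G_i}\|^{2q-2}\le n(\kappa\alpha)^{\frac{2q-2}{2-q}}.$$

Since $h$ is supported in $S$,

$$\varrho(A)\|h\|^2\le\|Ah\|^2=\langle Ah,\xi\rangle-\frac{\alpha q}{2}\langle h_S,w\rangle\le\|h\|\Big(\|A\|\varepsilon+\frac{\alpha q}{2}\sqrt n\,(\kappa\alpha)^{\frac{q-1}{2-q}}\Big).$$

Dividing by $\varrho(A)\|h\|$ gives (13). □

**Remark 4.4.** Theorem 4.3 contains all three assertions of [2, Theorem 4.3].

- The first entry of the minimum in (12) gives [2, (22)].
- The second entry gives [2, (23)], because $t\le t^{1-q/2}n^{q/2}$. The additional assumptions made there, that $x$ is a local minimizer and that $A_{\operatorname{supp}(x)}^T$ has independent columns, are not needed.
- Inequality (13) is [2, (24)], with the same constants.

The hypotheses that [2, (23)] inherits from part (i) include $F(x)\le F(x^o)$. This is stated in the introduction of [2] and used in its proof.

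**Remark 4.5.** The condition $\theta<1$ is strictly weaker than (11). It holds for all $q\in(0,1)$ when $\delta\le2\sqrt3-3\approx0.4641$, and for all $\delta\in(0,1)$ when $q\le1-\delta$.

By contrast, suppose that (11) holds with $C_\delta>1$. Taking $y=1/C_\delta$ in the second entry of the maximum defining $b$ gives $2^q<1+C_\delta^{-2}$. So (11) forces $q=O((1-\delta)^2)$ as $\delta\to1$.

**Corollary 4.6.** *(Noiseless data) Let $A$ and $q$ be as in Theorem 4.3(i), let $x^o$ be $t$ group sparse, and let $d=Ax^o$. Then every $x$ with $F(x)\le F(x^o)$ satisfies*

$$\|x-x^o\|_{2,q}^q\le c_5\,t\,\alpha^{\frac q{2-q}}.$$

**Proof.** Set $\varepsilon=\sigma_{t,q}(x^o)=0$ in (12). □

**Remark 4.7.** Keeping the residual, as in (14), is a familiar device in the analysis of the Lasso [16]. Hu et al. [1] used it to obtain the same rate in $\alpha$ for noiseless data under their eigenvalue condition.

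**Remark 4.8.** Letting $\alpha\to0$ in Corollary 4.6 shows that $x^o$ is the unique minimizer of $\|x\|_{2,q}$ subject to $Ax=d$. The counterexamples of Davies and Gribonval [17] therefore show that the order $1-\delta$ for the admissible exponent cannot be improved; see [3, Section 1]. We do not claim the best constant. Wider ranges of $(q,\delta)$ are known for the constrained problem with groups of size one [12,14].

## 5. Conclusion

The recovery theorem of Feng, Yan and Wu follows from the tail estimate (8)–(10), a linear combination of two inequalities, and a second derivative in one variable. The same argument enlarges the admissible range of exponents and extends their bound (23) to the whole sublevel set $\{x:F(x)\le F(x^o)\}$.
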